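\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bmQ}{\mathbf{Q}}
\newcommand{\bmR}{\mathbf{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}~~}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Converse Composition Theorem for Re-identification Risks\\ in the Local Privacy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PIE (Personal Information Entropy) privacy, introduced by Murakami and Takahashi, bounds the mutual information between one of $n$ users and her obfuscated report. For several reports, they add up the bounds and apply Fano's inequality. We determine how far this accounting can be improved by any choice of mechanisms. We assume that the reports of a user are linked, that each is obfuscated with fresh randomness, and that the personal data are worst-case, may change between reports, and are known to the adversary. Let $\lambda_j\ln n$ be the smallest valid PIE bound for the $j$-th mechanism, and let $\Lambda=\sum_j\lambda_j$. We prove that the PIE of the combined release reaches $(1-\prod_j(1-\lambda_j))\ln\frac{n}{2e}$. Randomized response on large alphabets matches this up to replacing $\frac n{2e}$ by $n$. We then prove that, under a uniform prior, the Bayes error of re-identification is at most $\max\{e,1+\Lambda\}e^{-\Lambda}+O(1/\sqrt{\ln n})$. This curve, capped at one, is asymptotically attained for every $\Lambda$. Both bounds hold for all finite alphabets and any number of reports, and the mechanisms may depend on $n$.
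\end{abstract}

\noindent\textbf{Keywords.} Bayes error, composition, local privacy model, lower bound, re-identification

\section{Introduction}
\label{sec:intro}
A service that collects locations or ratings usually hears from each user many times. In the local privacy model, every report is obfuscated on the user's device. If the reports are stored under one pseudonym, an adversary can combine them to find out who sent them. The designer therefore needs to know how many reports a user can send before she loses her anonymity.

Murakami and Takahashi \cite{MT21} give one half of the answer. Their PIE (Personal Information Entropy) is the mutual information $I(U;Y)$ between the identity $U$ of one of $n$ users and a report $Y$. A mechanism provides PIE privacy with parameter $\alpha$ if $I(U;Y)\le\alpha$ for every joint distribution of users and personal data. For the RR (Randomized Response) and for local hashing, they prove that $t$ reports leak at most $t\alpha$. By Fano's inequality, an attack on a uniformly chosen user then fails with probability at least $1-(t\alpha+\ln2)/\ln n$.

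This leaves open whether the accounting is wasteful. For differential privacy, adding up the budgets is far from optimal \cite{DRV10,KOV15}. A sharper analysis, or a better mechanism with the same PIE, might likewise allow many more reports. For a fixed mechanism and $n\to\infty$, the channel coding theorem settles the question. PIE privacy, however, is intended for a different regime. In the experiments of \cite{MT21}, the data domain is larger than $n$ and the local privacy budget $\epsilon$ is comparable to $\ln n$. A single report can then identify its sender, and the information that the adversary collects need not concentrate around its mean.

\head{Our Contributions.}We prove converse bounds that hold for all mechanisms at once. Let $\lambda_j\ln n$ be the smallest PIE parameter of the $j$-th mechanism, and let $\Lambda=\sum_j\lambda_j$. Our results are as follows.

\head{1) Composition of the PIE.}For some personal data, the combined release has PIE at least
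\[
\Big(1-\prod_j(1-\lambda_j)\Big)\ln\frac n{2e}
\]
(Theorem~\ref{thm:pie}). Hence the linear bound $\min\{\Lambda,1\}\ln n$ overestimates the PIE by a factor of at most $\frac e{e-1}+o(1)$, whichever mechanisms are used. The factor is optimal. Among all mechanisms with given PIE parameters, the RR on a large alphabet composes asymptotically best (Proposition~\ref{prop:pie_tight}).

\head{2) The Limit of Bayes Error Guarantees.}Define
\begin{align}
B(\Lambda)=\begin{cases}
1 & (\Lambda\le1)\\
e^{1-\Lambda} & (1\le\Lambda\le e-1)\\
(1+\Lambda)e^{-\Lambda} & (\Lambda\ge e-1).
\end{cases}
\label{eq:B}
\end{align}
The accounting of \cite{MT21} guarantees a Bayes error of $1-\Lambda-o(1)$. We show that no mechanisms guarantee more than $B(\Lambda)+O(1/\sqrt{\ln n})$ (Theorem~\ref{thm:bayes}), and that $B(\Lambda)$ is attained in the limit (Proposition~\ref{prop:bayes_tight}). This gives the PIE an operational meaning. For a fixed target error and large $n$, it determines the number of reports that a mechanism can send, up to constant factors and rounding (Corollary~\ref{cor:life}).

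\head{3) Re-identifying All Users.}For fixed $\delta>0$, once $\Lambda\ge(1+\delta)\ln n$, there are personal data for which all $n$ users are re-identified with probability $1-o(1)$. This follows from an explicit error bound whose exponent is optimal (Theorem~\ref{thm:all}).

\head{Remark.}As in the composition theorems of \cite{MT21}, each report uses fresh randomness and may carry a different datum. As in the definition of PIE privacy, we take the worst case over the data and the adversary's knowledge. Our bounds thus limit what can be guaranteed, and they do not predict the risk for a particular dataset. All statements about the Bayes error assume a uniform prior on users. Section~\ref{sub:implications} shows that fresh randomness and changing data are both needed.

\head{Basic Notations.}Let $[n]=\{1,\ldots,n\}$, where $n\ge2$. Entropy $H$, mutual information $I$, and the KL divergence $D$ are in nats, and $h$ is the binary entropy function. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. All alphabets are finite, and $o(1)$ refers to $n\to\infty$.

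\section{Related Work}
\label{sec:related}
Section~\ref{sub:rel_priv} covers work on re-identification. Section~\ref{sub:rel_it} covers the closest results in information theory and the tools that we borrow.

\subsection{Privacy Metrics}
\label{sub:rel_priv}
\head{PIE Privacy.}Mutual information was studied as a relaxation of differential privacy by Cuff and Yu \cite{CY16}. In the local model their parameter is the channel capacity, which is exactly additive under composition. PIE privacy \cite{MT21} corresponds to the capacity with at most $n$ input symbols (Lemma~\ref{lem:input}), a quantity also studied by Egger \textit{et al.} \cite{Egger24}. It is only subadditive. The usual proof of additivity multiplies optimal input distributions, which would require $n^t$ users.

\head{Repeated Reports.}Carey \textit{et al.} \cite{Carey23} measure re-identification risk by the accuracy of the best attack, and apply this to repeated observations of the Topics API. Shirani \textit{et al.} \cite{SGE19} give mutual information conditions for matching databases as the records grow long. Liu and Li \cite{LL26} study de-anonymization from many locally private reports, using Fano's inequality in one direction and an attack on binary reports in the other. We are not aware of an earlier converse that is sharp over all mechanisms and depends on them only through their PIE parameters.

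\subsection{Bounds for Parallel Channels}
\label{sub:rel_it}
\head{Extremal Channels.}When one uniform bit is sent over symmetric channels of given capacities, erasure channels \emph{maximize} the combined information \cite{Land05,SSZ05}. There are related results for error exponents \cite{GLM13}. Polyanskiy and Wu \cite{PW17} compare with erasure channels to show that a contraction coefficient $\eta$ grows to at most $1-(1-\eta)^t$ over $t$ uses. Theorem~\ref{thm:pie} goes in the other direction. With many messages and a free choice of codewords, erasure channels nearly \emph{minimize} the combined information.

\head{Coding Bounds.}Finite-length coding bounds \cite{PPV10} depend on the distribution of the information density, which a PIE parameter does not specify. The classical bound in terms of capacity and alphabet size \cite[Problem~5.23]{Gallager68} is quadratic in the gap to capacity. For alphabets of size about $n$, its exponent is of order $(\Lambda-1)^2/t$, which vanishes when the budget is spread over many reports.

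\head{Tools.}We use random coding and Gallager's method \cite{Gallager68,PPV10}, and a Jensen step familiar from channel resolvability \cite{HK13}. Comparing two $f$-divergences under a bounded likelihood ratio is a method of Sason and Verd\'u \cite{SV16}. Our Lemma~\ref{lem:compare} combines it with the optimality conditions for capacity, so that we need no assumption on likelihood ratios. The function $B$ comes from a tail inequality of Dance \cite{Dance14} for sums of bounded independent variables. What is new in Theorem~\ref{thm:bayes} is the reduction from arbitrary mechanisms to that inequality, which rests on Theorem~\ref{thm:pie}.

\section{PIE Levels}
\label{sec:levels}
Section~\ref{sub:framework} defines the quantities that we bound. Section~\ref{sub:properties} gives the properties of a single mechanism on which the analysis is built.

\subsection{Obfuscation/Identification Framework}
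\label{sub:framework}
A user $U\in[n]$ holds personal data $X\in\calX$. A mechanism $\bmQ$ outputs $Y=y$ with probability $\bmQ(y|X)$. The adversary knows the joint distribution $p_{U,X}$ and observes $Y$.

\begin{definition}[PIE level and guaranteed Bayes error]
The \emph{PIE level} of $\bmQ$ and its \emph{normalized level} are
\[
\alpha_n(\bmQ)=\max_{p_{U,X}}I(U;Y),\qquad \lambda(\bmQ)=\frac{\alpha_n(\bmQ)}{\ln n}\in[0,1].
\]
With $U$ uniform on $[n]$, the \emph{guaranteed Bayes error} of $\bmQ$ is
\[
\beta_n(\bmQ)=\min_{p_{X|U}}\Big(1-\bbE\big[\max_u\Pr(U=u\mid Y)\big]\Big).
\]
\end{definition}
Thus $\bmQ$ provides PIE privacy with parameter $\alpha$, in the sense of \cite{MT21}, exactly when $\alpha\ge\alpha_n(\bmQ)$.

\head{Combined Release.}Given mechanisms $\bmQ_1,\ldots,\bmQ_t$, the \emph{combined release} $\bmQ_{1:t}$ is the mechanism
\[
\bmQ_{1:t}(y_1,\ldots,y_t|x_1,\ldots,x_t)=\prod_{j=1}^t\bmQ_j(y_j|x_j).
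\]
We write $\lambda_j=\lambda(\bmQ_j)$ and call $\Lambda=\sum_j\lambda_j$ the \emph{budget}. Discarding reports cannot decrease $\beta_n$, because the adversary may ignore them. The following bounds are shown in \cite{MT21} for two mechanisms, and their argument applies in general.

\begin{proposition}[Linear accounting]
\label{prop:linear}
$\alpha_n(\bmQ_{1:t})\le\min\{\Lambda,1\}\ln n$ and $\beta_n(\bmQ_{1:t})\ge1-\Lambda-\frac{\ln2}{\ln n}$.
\end{proposition}
\begin{proof}
Given the earlier reports, $Y_j$ is still produced from $X_j$ by $\bmQ_j$. Hence $I(U;Y_j|Y_1,\ldots,Y_{j-1})\le\lambda_j\ln n$. Apply the chain rule, $H(U)\le\ln n$, and Fano's inequality.
\end{proof}

\head{RR.}Let $\bmR_{k,\theta}$ be the following mechanism on $[k]$. It tosses a coin that succeeds with probability $\theta$. It outputs its input on success, and a uniform symbol otherwise. For $\theta=\frac{e^\epsilon-1}{k+e^\epsilon-1}$ this is the $\epsilon$-RR \cite{KBR16}.

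\subsection{Basic Properties of PIE Levels}
\label{sub:properties}
The proofs for this subsection are in Appendix~\ref{app:levels}.

\begin{lemma}[Optimal data distribution]
\label{lem:input}
For every $\bmQ$, there is a distribution $P$ on $\calX$ with at most $n$ atoms such that
\[
D(\bmQ(\cdot|x)\,\|\,q)=\alpha_n(\bmQ)\quad\text{whenever }P(x)>0,\qquad\text{where }q(y)=\sum_xP(x)\bmQ(y|x).
\]
\end{lemma}

Fix such a $P$. On the supports of $P$ and $q$, let $\ell(x,y)=\bmQ(y|x)/q(y)$. Then $0\le\ell(x,y)\le1/P(x)$. The average of $\ell$ is $1$ over $x\sim P$ for each $y$, and over $y\sim q$ for each $x$. We write $\bbE_0$ for the expectation under $P\times q$, and $\bbE$ for the expectation under $P(x)\bmQ(y|x)$.

The PIE level fixes one divergence between these two distributions. The next lemma turns it into a lower bound for a whole class of divergences.

\begin{lemma}[Comparison with erasure]
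\label{lem:compare}
Let $f$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Suppose that $f(1)=f'(1)=0$ and that $sf''(s)$ is nonnegative and nonincreasing. Then
\[
\bbE_0[f(\ell)]\ge\lambda(\bmQ)\,\frac{f(n)}n.
\]
\end{lemma}

To interpret the right side, consider the \emph{erasure mechanism} on $[n]$, which reveals its input with probability $\lambda$ and otherwise outputs a blank. Its normalized level is $\lambda$, and $\lambda f(n)/n$ is exactly the contribution of the event $\ell=n$ to $\bbE_0[f(\ell)]$. Note that the lemma has no additive error, so it can be applied to any number of weak reports.

Finally, our examples need the level of the RR. The upper bound below is from \cite{MT21}.

\begin{lemma}[Level of the RR]
\label{lem:rr}
With $m=\min\{n,k\}$, we have $\theta\ln m-h(\theta)\le\alpha_n(\bmR_{k,\theta})\le\theta\ln m$. For fixed $n$ and $\theta$, we have $\lambda(\bmR_{k,\theta})\to\theta$ as $k\to\infty$.
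\end{lemma}

\section{Theoretical Analysis}
\label{sec:analysis}
Section~\ref{sub:pie} bounds the PIE of a combined release. Sections~\ref{sub:bayes} and \ref{sub:all} bound its Bayes error for moderate and for large budgets. Section~\ref{sub:implications} discusses consequences and the role of the assumptions. The proofs are in Appendix~\ref{app:analysis}.

\subsection{PIE of a Combined Release}
\label{sub:pie}

\begin{theorem}[Converse composition]
\label{thm:pie}
For all mechanisms $\bmQ_1,\ldots,\bmQ_t$ and every prior $p_U$ on $[n]$, there is an assignment of one data sequence to each user for which the combined release $Y$ satisfies
\begin{align}
I(U;Y)\ge\Big(1-\prod_{j=1}^t(1-\lambda_j)\Big)\big(H(U)-\ln(2e)\big).
\label{eq:pie}
\end{align}
In particular, for $n\ge6$,
\begin{align}
\alpha_n(\bmQ_{1:t})\ge(1-e^{-\Lambda})\ln\frac n{2e}\ge\Big(1-\frac1e\Big)\min\{\Lambda,1\}\ln\frac n{2e}.
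\label{eq:pie2}
\end{align}
\end{theorem}

The proof draws all data independently from the distributions in Lemma~\ref{lem:input}. Whatever the current posterior of the adversary is, the $j$-th report then removes on average at least a fraction $\lambda_j$ of its entropy in excess of $\ln(2e)$.

For the $n=1370637$ users in \cite{MT21}, (\ref{eq:pie2}) shows that the first bound of Proposition~\ref{prop:linear} is within a factor $1.8$ of the truth for all mechanisms. The next proposition shows how little room is left in Theorem~\ref{thm:pie}.

\begin{proposition}[Tightness for the PIE]
\label{prop:pie_tight}
(i) If $\bmQ_j=\bmR_{k,\theta_j}$ for all $j$, then
\[
\alpha_n(\bmQ_{1:t})\le\Big(1-\prod_{j=1}^t(1-\theta_j)\Big)\ln n,
\]
and $\lambda_j\to\theta_j$ as $k\to\infty$.
(ii) For every $n\ge2$, Theorem~\ref{thm:pie} becomes false if the term $\ln(2e)$ is deleted.
\end{proposition}

Taking $\theta_j=1/t$ with $t$ and $k$ large shows that the constant $1-1/e$ in (\ref{eq:pie2}) is optimal.

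\subsection{Bayes Error of a Combined Release}
\label{sub:bayes}
A large PIE does not by itself give a successful attack. For example, a noiseless report with $\lfloor n/\ln n\rfloor$ possible values has normalized level $1-o(1)$, yet it identifies its sender with probability at most $1/\ln n$. The next theorem says how long anonymity can last beyond that point.

\begin{theorem}[Limit of Bayes error guarantees]
\label{thm:bayes}
There is an absolute constant $C$ such that, for all $n\ge2$, all $t$, and all mechanisms $\bmQ_1,\ldots,\bmQ_t$,
\[
\beta_n(\bmQ_{1:t})\le B(\Lambda)+\frac C{\sqrt{\ln n}},
\]
where $B$ is given by (\ref{eq:B}).
\end{theorem}

\begin{proposition}[Tightness for the Bayes error]
\label{prop:bayes_tight}
Fix $\Lambda_0>0$. For all large $n$ there are an integer $t$ and identical mechanisms $\bmQ_1=\cdots=\bmQ_t$, depending on $n$, such that $\Lambda\to\Lambda_0$ and $\beta_n(\bmQ_{1:t})\to B(\Lambda_0)$. For $\Lambda_0\ge e-1$, the mechanism is an RR.
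\end{proposition}

The two nontrivial pieces of $B$ come from different designs. For $\Lambda\le e-1$, the mechanism leaks just under $\ln n$ nats about every user with certainty, and spends the remaining budget on rare truthful reports. A user stays anonymous if she makes none of these. For $\Lambda\ge e-1$, the whole budget goes to rare truthful reports over an alphabet slightly smaller than $n$. A user then stays anonymous if she makes at most one.

\subsection{Re-identifying All Users}
\label{sub:all}
For large budgets, the additive term in Theorem~\ref{thm:bayes} dominates. The following bound has no such term.

\begin{theorem}[Large budgets]
\label{thm:all}
For all mechanisms with $1<\Lambda<n$,
\begin{align}
\beta_n(\bmQ_{1:t})\le\Lambda^{1+\Lambda/\ln n}\,e^{1-\Lambda}.
\label{eq:all}
\end{align}
For fixed $a>0$, the supremum of $\beta_n(\bmQ_{1:t})$ over all combined releases with $\Lambda\ge a\ln n$ is $n^{-a+o(1)}$.
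\end{theorem}

Suppose that all users send reports and the adversary attacks each sequence separately. For the worst-case data, the expected number of mistakes is $n\beta_n(\bmQ_{1:t})$. It tends to zero for all mechanisms if $a>1$, and it can grow polynomially if $a<1$. The bound (\ref{eq:all}) is also usable at finite sizes. For $n=1370637$ and $\Lambda=10$, it gives an error below $0.01$.

\subsection{Implications for Repeated Collection}
\label{sub:implications}
For $\beta\in(0,1)$, let $T_\beta(\bmQ)$ be the largest number of uses of $\bmQ$ for which the guaranteed Bayes error is at least $\beta$. Let $B^{-1}(\beta)>1$ be the solution of $B(\Lambda)=\beta$.

\begin{corollary}[Number of reports]
\label{cor:life}
Fix $\beta\in(0,1)$. Uniformly over all mechanisms with $\alpha_n(\bmQ)>0$,
\[
\left\lfloor(1-\beta-o(1))\frac{\ln n}{\alpha_n(\bmQ)}\right\rfloor\le T_\beta(\bmQ)\le\big(B^{-1}(\beta)+o(1)\big)\frac{\ln n}{\alpha_n(\bmQ)}.
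\]
The constant $B^{-1}(\beta)$ cannot be lowered.
\end{corollary}

The corollary follows directly from Proposition~\ref{prop:linear}, Theorem~\ref{thm:bayes}, and Proposition~\ref{prop:bayes_tight}, since $B$ is continuous and strictly decreasing on $[1,\infty)$. Table~\ref{tab:budget} gives some values, including the targets $0.92$ and $0.5$ used in \cite{MT21}.

\begin{table}[ht]
\centering
\caption{Largest budget $\Lambda$ compatible with a target Bayes error, as $n\to\infty$.}
\label{tab:budget}
\smallskip
\begin{tabular}{l|ccc}
\hline
Target error $\beta$ & $0.92$ & $0.5$ & $0.1$\\
\hline
Certified by linear accounting & $0.08$ & $0.50$ & $0.90$\\
Attained by the best mechanisms & $1.08$ & $1.69$ & $3.89$\\
\hline
\end{tabular}
\end{table}

\head{The Assumptions.}If the RR uses one coin for all $t$ reports, the PIE is at most $\theta\ln n$ for every $t$. If every report carries the same datum, the PIE is at most $\ln|\calX|$ for every $t$. So the converse needs both fresh randomness and data that can change.

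\head{Worst-Case Variants.}It is proposed in \cite{MT21} to extend the PIE using the mutual information of an order $\sigma>1$ \cite{Verdu15}, and it is asked how its properties would change. For Sibson's version, there is no analogue of (\ref{eq:pie2}). Let $s=1-1/\sigma$ and $n^s\ge2$. The erasure mechanism that reveals its input with probability $\theta$ has level $s^{-1}\ln(1+\theta(n^s-1))$. For $\theta=1/(n^s-1)$ this equals $s^{-1}\ln2$. Its $t$-fold release can be simulated from a channel that reveals $U$ with probability $1-(1-\theta)^t\le t\theta$. By data processing, the combined level is at most $s^{-1}\ln(1+t)$, which is only logarithmic in $t$.

\section{Conclusion}
\label{sec:conclusion}
We proved converses to the composition guarantees of PIE privacy, for independently obfuscated reports and worst-case data. As $n\to\infty$, adding up exact PIE levels and capping the sum at $\ln n$ loses at most a factor $e/(e-1)$. The largest Bayes error compatible with a budget $\Lambda$ is $B(\Lambda)$. Both limits are attained.

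Two quantitative questions remain. We do not know the best constant that can replace $\ln(2e)$ in Theorem~\ref{thm:pie}. We also do not know the true order of the error term in Theorem~\ref{thm:bayes}. Our estimate of that term is too coarse for practical values of $n$, where Theorems~\ref{thm:pie} and \ref{thm:all} should be used.

\begin{thebibliography}{99}
\bibitem{Carey23} CJ Carey, T. Dick, A. Epasto, A. Javanmard, J. Karlin, S. Kumar, A. Mu\~noz Medina, V. Mirrokni, G. H. Nunes, S. Vassilvitskii, and P. Zhong. Measuring re-identification risk. arXiv:2304.07210, 2023.
\bibitem{CY16} P. Cuff and L. Yu. Differential privacy as a mutual information constraint. In \emph{Proc. CCS}, 2016.
\bibitem{Dance14} C. R. Dance. An inequality for the sum of independent bounded random variables. \emph{Journal of Theoretical Probability}, 27, 2014.
\bibitem{DRV10} C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In \emph{Proc. FOCS}, 2010.
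\bibitem{Egger24} M. Egger, R. Bitar, A. Wachter-Zeh, D. G\"und\"uz, and N. Weinberger. Capacity-maximizing input symbol selection for discrete memoryless channels. arXiv:2407.01263, 2024.
\bibitem{Gallager68} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{GLM13} A. Guill\'en i F\`abregas, I. Land, and A. Martinez. Extremes of error exponents. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem{Hoeffding56} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem{HK13} J. Hou and G. Kramer. Informational divergence approximations to product distributions. In \emph{Proc. Canadian Workshop on Information Theory}, 2013.
\bibitem{KBR16} P. Kairouz, K. Bonawitz, and D. Ramage. Discrete distribution estimation under local privacy. In \emph{Proc. ICML}, 2016.
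\bibitem{KOV15} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In \emph{Proc. ICML}, 2015.
\bibitem{Land05} I. Land, S. Huettinger, P. A. Hoeher, and J. B. Huber. Bounds on information combining. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{LL26} Z. Liu and A. Li. Cross-silo de-anonymization under local differential privacy: Threat model, phase transition, and coordination necessity. arXiv:2606.16763, 2026.
\bibitem{MT21} T. Murakami and K. Takahashi. Toward evaluating re-identification risks in the local privacy model. \emph{Transactions on Data Privacy}, 14, 2021. arXiv:2010.08238.
\bibitem{PPV10} Y. Polyanskiy, H. V. Poor, and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\bibitem{PW17} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.
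\bibitem{SV16} I. Sason and S. Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem{SGE19} F. Shirani, S. Garg, and E. Erkip. A concentration of measure approach to database de-anonymization. arXiv:1901.07655, 2019.
\bibitem{SSZ05} I. Sutskover, S. Shamai, and J. Ziv. Extremes of information combining. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{Verdu15} S. Verd\'u. $\alpha$-mutual information. In \emph{Proc. Information Theory and Applications Workshop}, 2015.
\end{thebibliography}

\appendix

\section{Proofs of Statements in Section~\ref{sec:levels}}
\label{app:levels}

\begin{proof}[Proof of Lemma~\ref{lem:input} (Optimal data distribution)]
For fixed $p_U$, the information $I(U;Y)$ is convex in $p_{X|U}$. It is therefore maximized when $X$ is a function of $U$, and then $I(U;Y)=I(X;Y)$. The distributions of $X$ that arise in this way are those with at most $n$ atoms. So $\alpha_n(\bmQ)$ is the largest capacity of $\bmQ$ restricted to at most $n$ inputs. Let $P$ achieve this capacity. The claim is the standard optimality condition \cite[Theorem~4.5.1]{Gallager68}: every input used by a capacity-achieving distribution has divergence from the output distribution equal to the capacity.
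\end{proof}

We will use the following estimate twice. Since $P$ has at most $n$ atoms and $u\ln(1/u)\le1/e$,
\begin{align}
\sum_xP(x)\Big(\ln\frac1{nP(x)}\Big)^+\le n\cdot\frac1{ne}=\frac1e.
\label{eq:rare}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:compare} (Comparison with erasure)]
Let $\psi(s)=s\ln s-s+1$, so that $\psi(1)=\psi'(1)=0$ and $s\psi''(s)=1$. We first show that, for every $M>1$,
\begin{align}
f(s)\ge\frac{f(M)}{\psi(M)}\,\psi(s)\qquad(0\le s\le M).
\label{eq:dom}
\end{align}
Let $g$ be the left side minus the right side. Then $g(1)=g'(1)=g(M)=0$, and $sg''(s)$ is nonincreasing. If $g''(1)<0$, then $g''<0$ on $[1,M]$, which contradicts $g(M)=0$. Hence there is $s_0\in[1,M]$ such that $g$ is convex on $[0,s_0]$ and concave on $[s_0,M]$. On the first interval, $g$ lies above its tangent at $1$, which is zero. On the second, $g$ is nonnegative at both endpoints. This proves (\ref{eq:dom}).

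Fix an atom $x$ and let $M_x=\max\{n,1/P(x)\}$, so that $\ell(x,\cdot)\le M_x$. By Lemma~\ref{lem:input}, $\sum_yq(y)\psi(\ell(x,y))=\alpha_n(\bmQ)$. The function $f$ is convex and nonnegative with $f(1)=0$, so $f(s)/s$ is nondecreasing on $[1,\infty)$. Also $\psi(M)/M\le\ln M-\frac12$ for $M\ge2$. Thus (\ref{eq:dom}) gives
\[
\sum_yq(y)f(\ell(x,y))\ge\alpha_n(\bmQ)\,\frac{f(M_x)/M_x}{\psi(M_x)/M_x}\ge\alpha_n(\bmQ)\,\frac{f(n)/n}{\ln M_x-\frac12}.
\]
By (\ref{eq:rare}), the average of $\ln M_x-\frac12$ over $x\sim P$ is at most $\ln n+\frac1e-\frac12<\ln n$. Averaging over $x$ and applying Jensen's inequality to $u\mapsto1/u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rr} (Level of the RR)]
Let $\xi$ be the coin. Then $I(U;Y)\le I(U;Y,\xi)=\theta I(U;X)\le\theta\ln m$. Conversely, let $X$ be a function of $U$ that is uniform on $m$ symbols. Then
\[
I(U;Y)\ge I(U;Y,\xi)-H(\xi|Y)=\theta\ln m-H(\xi|Y).
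\]
We always have $H(\xi|Y)\le h(\theta)$. For $k\ge2n$, guess that the coin succeeded exactly when $Y$ is in the support of $X$. This guess is wrong with probability at most $n/k$. By Fano's inequality, $H(\xi|Y)\le h(n/k)$, which tends to zero as $k\to\infty$.
\end{proof}

\section{Proofs of Statements in Section~\ref{sec:analysis}}
\label{app:analysis}
Throughout, $L=\ln n$ and $c=\ln(2e)$. Let $P_j$ and $\ell_j$ be the objects of Section~\ref{sub:properties} for $\bmQ_j$. A \emph{random population} gives user $u$ the data $x_{u,1},\ldots,x_{u,t}$, where the $x_{u,j}\sim P_j$ are independent of each other and of $U$. Let $W_j=(x_{u,j})_{u\in[n]}$.

\begin{proof}[Proof of Theorem~\ref{thm:pie} (Converse composition)]
\emph{One report.} Consider one mechanism and drop the index $j$. Let $U$ have any distribution $w$ on $[n]$. We claim that
\begin{align}
I(U;Y|W)\ge\lambda\,(H(w)-c).
\label{eq:step}
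\end{align}
Sums below run over the users with $w_u>0$. By Bayes' rule,
\[
I(U;Y|W)=\sum_uw_u\,\bbE\left[\ln\frac{\ell(x_u,Y)}{\sum_vw_v\ell(x_v,Y)}\,\middle|\,U=u\right].
\]
Given $U=u$, $x_u$, and $Y$, each $\ell(x_v,Y)$ with $v\ne u$ has mean $1$. Jensen's inequality gives
\[
I(U;Y|W)\ge\sum_uw_u\,\bbE\left[\ln\frac{\ell}{w_u\ell+1-w_u}\right]=\sum_uw_u\,\bbE_0[f_{w_u}(\ell)],
\]
where
\[
f_a(s)=s\ln\frac s{as+1-a}-(1-a)(s-1).
\]
The linear term contributes nothing, since $\bbE_0[\ell]=1$. We have $f_a(1)=f_a'(1)=0$ and
\[
sf_a''(s)=\frac{(1-a)^2}{(as+1-a)^2},
\]
so Lemma~\ref{lem:compare} applies. Moreover $f_a(n)/n\ge-\ln(a+\frac1n)-1$. Therefore
\[
I(U;Y|W)\ge\lambda\Big(H(w)-\sum_uw_u\ln\Big(1+\frac1{nw_u}\Big)-1\Big).
\]
By concavity, the last sum is at most $\ln\sum_u(w_u+\frac1n)\le\ln2$. This proves (\ref{eq:step}).

\emph{Iteration.} Let $\mathcal F_j=(W_1,Y_1,\ldots,W_j,Y_j)$ and $H_j=H(U|\mathcal F_j)$, with $H_0=H(U)$. The column $W_j$ and the randomness of $\bmQ_j$ are independent of $(U,\mathcal F_{j-1})$. We may thus apply (\ref{eq:step}) with $w$ equal to the posterior of $U$ given $\mathcal F_{j-1}$. Averaging gives $H_{j-1}-H_j\ge\lambda_j(H_{j-1}-c)$, that is,
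\[
H_j-c\le(1-\lambda_j)(H_{j-1}-c).
\]
Since $1-\lambda_j\ge0$, it follows that
\[
I(U;Y|W_1,\ldots,W_t)=H_0-H_t\ge\Big(1-\prod_j(1-\lambda_j)\Big)(H_0-c).
\]
Some realization of the population achieves at least this average, which proves (\ref{eq:pie}). For (\ref{eq:pie2}), take $U$ uniform and use $\prod_j(1-\lambda_j)\le e^{-\Lambda}$ and the concavity of $1-e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pie_tight} (Tightness for the PIE)]
(i) Give the adversary all the coins, which are independent of $U$. If they all fail, the release is independent of $U$. Otherwise it carries at most $L$ nats. The limit of $\lambda_j$ is in Lemma~\ref{lem:rr}.

(ii) Fix $n$, take $\bmQ_1=\bmQ_2=\bmR_{n,1-\delta}$ and a uniform prior, and let $\delta\to0$. Lemma~\ref{lem:rr} gives $1-\lambda_j\le\delta+h(\delta)/L$. Without the term $\ln(2e)$, the theorem would provide data with $H(U|Y)=O(\delta^2\ln^2\delta)$. Suppose users $1$ and $2$ hold $(x_1,x_2)$ and $(x_1',x_2')$. Each of them outputs $(x_1,x_2')$ with probability at least $(1-\delta)\delta/n$. So the Bayes error is at least $(1-\delta)\delta/n^2$. The same lower bound holds for $H(U|Y)$, because $H(w)\ge-\ln\max_uw_u\ge1-\max_uw_u$ for every distribution $w$. This is a contradiction for small $\delta$.
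\end{proof}

The Bayes error bounds use two known lemmas. We include their proofs for completeness. The first is a standard random coding bound \cite{Gallager68,PPV10}.

\begin{lemma}
\label{lem:coding}
Let $Z_j=\ln\ell_j(X_j,Y_j)$, where the pairs $(X_j,Y_j)\sim P_j(x)\bmQ_j(y|x)$ are independent. Then
\[
\beta_n(\bmQ_{1:t})\le\bbE\big[\min\{1,\,ne^{-\sum_jZ_j}\}\big].
\]
\end{lemma}
\begin{proof}
Draw a random population, and output a user $v$ who maximizes the score $\prod_j\ell_j(x_{v,j},Y_j)$. Condition on $U$, her data, and her reports. Her score is $e^{\sum_jZ_j}$, and every other score has mean $1$. Markov's inequality and a union bound give the stated bound for the average error. Some population does at least as well.
\end{proof}

\begin{lemma}[Dance \cite{Dance14}]
\label{lem:dance}
Let $V_1,\ldots,V_m$ be independent and take finitely many values in $[0,1]$. If $\mu=\sum_i\bbE[V_i]$, then $\Pr(\sum_iV_i\le1)\le B(\mu)$.
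\end{lemma}
\begin{proof}
We use that $B(\mu)$ is nonincreasing, that $e^\mu B(\mu)$ is nondecreasing, and that $e^\mu B(\mu)=\max\{e,1+\mu\}$ for $\mu\ge1$. The case $\mu\le1$ is trivial.

\emph{Bernoulli variables.} We follow an argument of Hoeffding \cite{Hoeffding56}. Among the vectors of means $(p_i)$ with sum $\mu>1$ that maximize the probability, choose one with the fewest entries in $(0,1)$. For fixed $p_i+p_j$, the probability is affine in $p_ip_j$. If two entries in $(0,1)$ differed, their product could be moved in both directions, so this affine function would be constant. We could then move one of the two entries to $0$ or $1$, a contradiction. So all entries in $(0,1)$ have a common value $p$.

If some entry is $1$, the probability is at most $e^{1-\mu}\le B(\mu)$. Otherwise $\mu=dp$ with an integer $d\ge2$. Put $z=(d-1)p\ge p$. The probability is $(1+z)(1-p)^{d-1}$. Since $\ln(1-p)\le-p-\frac{p^2}2-\frac{p^3}3$, it is at most $e^{G-\mu}$, where
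\[
G=\ln(1+z)+p-\frac{zp}2-\frac{zp^2}3.
\]
If $z\ge1$, then $1-\frac z2\le\frac1{1+z}$. With $u=\frac p{1+z}$ we get
\[
G\le\ln(1+z)+u-\frac{u^2}2\le\ln(1+z)+\ln(1+u)=\ln(1+\mu).
\]
If $p\le z\le1$, use $\ln(1+z)\le\ln2+\frac{z-1}2$. The resulting bound on $G$ is affine in $z$, so it suffices to check the endpoints. At $z=1$ it is $\ln2+\frac p2-\frac{p^2}3\le\ln2+\frac3{16}<1$. At $z=p$, the inequality $p^3\ge3p-2$ bounds it by $\ln2+\frac16+\frac{p(1-p)}2\le\ln2+\frac7{24}<1$. In all cases $e^G\le\max\{e,1+\mu\}$.

\emph{Weighted Bernoulli variables.} We now prove the lemma by induction on $m$. The case $m=1$ is trivial. First consider at most $m$ variables $V_i=d_i\xi_i$, where $d_i\in[0,1]$ and $\xi_i$ is Bernoulli with mean $p_i$. If $d_i+d_j\le1$ for some $i\ne j$, merge $V_i$ and $V_j$ and use the induction hypothesis. Otherwise $\sum_iV_i\le1$ implies $\sum_i\xi_i\le1$. This has probability at most $B(\sum_ip_i)\le B(\mu)$.

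\emph{General variables.} Each $V_i$ is a mixture of distributions with at most two atoms and the same mean. We may thus assume $V_i=a_i+d_i\xi_i$, with $a_i,d_i\ge0$ and $a_i+d_i\le1$. Let $R=1-\sum_ia_i$. If $R<0$, the probability is zero. Otherwise let $J=\{i:d_i>R\}$, and define $\nu$ and $\mu'$ by
\[
\nu=\sum_{i\in J}d_ip_i,\qquad R\mu'=\sum_{i\notin J}d_ip_i,
\]
with $\mu'=0$ if $R=0$. The event $\sum_iV_i\le1$ requires $\xi_i=0$ for all $i\in J$, which has probability at most $e^{-\nu}$. Independently, it requires $\sum_{i\notin J}d_i\xi_i\le R$. By the weighted case, this has probability at most $B(\mu')=B(\mu'')$, where $\mu''=\max\{1,\mu'\}$. Finally, $\mu=(1-R)+R\mu'+\nu\le\mu''+\nu$. Hence
\[
\Pr\Big(\sum_iV_i\le1\Big)\le e^{-\nu}B(\mu'')\le B(\mu''+\nu)\le B(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes} (Limit of Bayes error guarantees)]
Lemma~\ref{lem:dance} does not apply to the $Z_j$ directly. They can be negative, and for a weak mechanism $\bbE[Z_j^-]$ can be much larger than $\bbE[Z_j]$. We first use Theorem~\ref{thm:pie} to merge weak mechanisms. Let $b=\sqrt L$. By enlarging $C$, we may assume that $L$ exceeds an absolute constant, and in particular that $b\ge4$.

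\emph{Step 1: blocks.} Each mechanism with PIE level at least $b$ forms its own block. Group the others greedily into blocks whose levels sum to a value in $[b,2b)$. Discard the remainder, whose levels sum to less than $b$. Let $a_1,\ldots,a_m$ be the sums of the levels in the blocks. Then
\[
m\le\Lambda L/b=\Lambda b,\qquad\sum_ia_i\ge\Lambda L-b.
\]
Regard each block as one mechanism. Its PIE level is at least $a_i-3$. This is clear for a block with one member. For the other blocks, (\ref{eq:pie2}) and $a_i<2b$ give the lower bound
\[
(L-c)(1-e^{-a_i/L})\ge a_i-\frac{ca_i}L-\frac{a_i^2}{2L}\ge a_i-\frac{2c}b-2\ge a_i-3.
\]

\emph{Step 2: truncation.} Apply Lemmas~\ref{lem:input} and \ref{lem:coding} to the $m$ block mechanisms, and let $Z_1,\ldots,Z_m$ be the resulting variables. Then $\bbE[Z_i]\ge a_i-3$. Since $\ell(x,y)\le1/P(x)$, (\ref{eq:rare}) gives $\bbE[(Z_i-L)^+]\le1/e$. So $V_i=\min\{Z_i^+,L\}$ satisfies $\bbE[V_i]\ge a_i-4$, and
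\[
\sum_i\bbE[V_i]\ge\Lambda L-(4\Lambda+1)b.
\]
Also $Z_i\ge V_i-Z_i^-$ and $\bbE[e^{Z_i^-}]\le1+\bbE[e^{-Z_i}]\le2$.

Let $r=(\Lambda+1)b$. On the event $\sum_iV_i>L+r$, we have $ne^{-\sum_iZ_i}\le e^{-r}\prod_ie^{Z_i^-}$. Lemma~\ref{lem:coding} therefore gives
\[
\beta_n(\bmQ_{1:t})\le\Pr\Big(\sum_iV_i\le L+r\Big)+2^me^{-r}.
\]
The last term is at most $e^{-b}$. The variables $V_i/(L+r)$ lie in $[0,1]$, and their means sum to at least
\[
\frac{\Lambda-(4\Lambda+1)/b}{1+(\Lambda+1)/b}\ge\Lambda-\frac{\Lambda^2+5\Lambda+1}b\ge\Lambda-\frac{2(\Lambda+1)^2}b.
\]
By Lemma~\ref{lem:dance}, with $B=1$ on negative arguments,
\begin{align}
\beta_n(\bmQ_{1:t})\le B\Big(\Lambda-\frac{2(\Lambda+1)^2}b\Big)+e^{-b}.
\label{eq:shift}
\end{align}

\emph{Step 3: uniformity in $\Lambda$.} Suppose $\Lambda\le\ln L+1$. For large $L$, the shift in (\ref{eq:shift}) is at most $1$. The function $B$ is continuous, and $|B'(z)|\le2e^{-z/2}$ away from its two corners. Hence
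\[
\beta_n(\bmQ_{1:t})\le B(\Lambda)+\frac{4(\Lambda+1)^2e^{(1-\Lambda)/2}}b+e^{-b}=B(\Lambda)+O(1/b),
\]
with an absolute constant. If $\Lambda>\ln L+1$, discard reports until the budget lies in $[\ln L,\ln L+1]$. This is possible because each $\lambda_j\le1$. The previous case then bounds the error by $B(\ln L)+O(1/b)=O(1/b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes_tight} (Tightness for the Bayes error)]
Let $a=\min\{\Lambda_0,1\}$ if $\Lambda_0<e-1$, and $a=0$ otherwise. For large $n$, put
\[
t=\lceil\sqrt L\,\rceil,\qquad g=\lfloor(n/L)^{a/t}\rfloor,\qquad k=\Big\lfloor\frac n{gL}\Big\rfloor,\qquad\theta=\frac{\Lambda_0-a}t.
\]
The mechanism takes $(x,x')\in[g]\times[k]$. It outputs $x$ unchanged and applies $\bmR_{k,\theta}$ to $x'$. For $a=0$ we have $g=1$, so it is an RR.

Since $gk\le n$, its PIE level is its ordinary capacity, namely $\ln g+\alpha_n(\bmR_{k,\theta})$. We have $t\ln g=aL-O(\sqrt L)$, $\ln k=L-O(\sqrt L)$, and $t\,h(\theta)=O(\ln t)$. Lemma~\ref{lem:rr} now gives $\Lambda\to a+(\Lambda_0-a)=\Lambda_0$.

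Fix any $p_{X|U}$. Condition on the coins and on the uniform replacement symbols, which are independent of $(U,X)$. If $N$ coins succeed, the release takes at most $g^tk^N$ values. Any attack then succeeds with probability at most $g^tk^N/n$. This is at most $1/L$ when $N=0$. If $a=0$, it is also at most $1/L$ when $N=1$. The variable $N$ converges in distribution to a Poisson variable with mean $\Lambda_0-a$. Thus $\liminf\beta_n(\bmQ_{1:t})$ is at least $e^{a-\Lambda_0}$ if $\Lambda_0<e-1$, and at least $(1+\Lambda_0)e^{-\Lambda_0}$ otherwise. In both cases this equals $B(\Lambda_0)$. Theorem~\ref{thm:bayes} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all} (Large budgets)]
Let $\rho=\ln\Lambda/L\in(0,1)$, so that $n^\rho=\Lambda$. Let $f(s)=(1-\rho)s+\rho-s^{1-\rho}$. Then $f(1)=f'(1)=0$ and $sf''(s)=\rho(1-\rho)s^{-\rho}$, so Lemma~\ref{lem:compare} applies. Since $f(n)/n\ge1-\rho-1/\Lambda$,
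\[
\bbE[e^{-\rho Z_j}]=\bbE_0[\ell_j^{1-\rho}]=1-\bbE_0[f(\ell_j)]\le\exp\big(-\lambda_j(1-\rho-1/\Lambda)\big).
\]
By Lemma~\ref{lem:coding} and $\min\{1,u\}\le u^\rho$,
\[
\beta_n(\bmQ_{1:t})\le n^\rho\prod_j\bbE[e^{-\rho Z_j}]\le\Lambda\exp(1-\Lambda+\rho\Lambda),
\]
which is (\ref{eq:all}).

If $\Lambda\ge aL$, discard reports until $\Lambda\in[aL,aL+1]$. Then (\ref{eq:all}) gives $\beta_n(\bmQ_{1:t})\le n^{-a+o(1)}$, uniformly over the mechanisms.

For the reverse inequality, use $\bmR_{n,\theta}$ with $\theta=1/L$. By Lemma~\ref{lem:rr}, its normalized level is $\lambda=(1-o(1))\theta$. Take $t=\lceil aL/\lambda\rceil$ reports, so that $\Lambda\ge aL$. All coins fail with probability $(1-\theta)^t=n^{-a+o(1)}$. On that event the release is independent of $U$, and every attack fails with probability $1-1/n$.
\end{proof}

\end{document}
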